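# Packing Odd Circuits in Highly Edge-Connected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let λ be the edge-connectivity of a signed graph and let τ be the least number of edges meeting all of its odd circuits. Geelen and Guenin proved that an Eulerian signed graph with no odd-K₅ minor has τ edge-disjoint odd circuits. We show that edge-connectivity can take the place of the excluded minor. For every ε > 0 there is a constant c such that every Eulerian signed graph with λ ≥ (6/5 + ε)τ + c has τ edge-disjoint odd circuits. With no assumption on degrees, λ ≥ 3τ/2 + 3 suffices, and λ ≥ 6τ/5 gives a fractional packing of value τ. In all three results the coefficient 6/5 or 3/2 is best possible, as is shown by odd-K₅ and odd-K₄ with suitable capacities.

*Key Words:* signed graphs; odd circuits; edge-connectivity; multicommodity flows; metric polytope.

## 1. INTRODUCTION

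A *signed graph* (G, Σ) consists of a graph G = (V, E) and a set Σ ⊆ E of *odd* edges. A circuit or walk is *odd* if it uses edges of Σ an odd number of times. Parallel edges and loops are allowed, but even loops play no role and are discarded whenever they arise. We call G *Eulerian* if all degrees are even.

The sets Σ △ δ(U), for U ⊆ V, are the *signatures*. Each of them defines the same odd circuits, and every minimal set of edges meeting all odd circuits is one of them. Let τ be the least size of a signature. We say that (G, Σ) *packs* if it has τ edge-disjoint odd circuits. Let τ\* ≤ τ be the common value of the linear programs

(P) minimize x(E), subject to x ≥ 0 and x(C) ≥ 1 for each odd circuit C;

(D) maximize ∑ y_C, subject to y ≥ 0 and ∑(y_C : e ∈ C) ≤ 1 for each edge e.

Integer capacities are represented by parallel edges. *Odd-Kₙ* is Kₙ with all edges odd, and *minors* are formed by deleting, changing the signature, and contracting even edges. The following results are classical.

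**1.1.** *A signed graph with no odd-K₄ minor packs* (Seymour [12]). *A signed graph with no odd-K₅ minor has τ\* = τ* (Guenin [6]), *and it packs if it is Eulerian* (Geelen and Guenin [5]).

Abdi and Guenin [1] extended the last statement to odd T-joins with |T| ≤ 2, again by excluding minors. We ask whether the conclusions of 1.1 can be obtained without excluding anything. Let λ be the edge-connectivity of G. How large must λ be, relative to τ, to force each conclusion? Does the Euler condition lower the threshold? Our main result is the following.

**Theorem 1.2.** *For every ε > 0 there is a constant c such that every Eulerian signed graph with λ ≥ (6/5 + ε)τ + c packs.*

The other two parts of 1.1 have counterparts as well.

**Theorem 1.3.** *Every signed graph satisfies τ\* ≥ min(τ, 5λ/6). In particular, τ\* = τ whenever λ ≥ 6τ/5.*

**Theorem 1.4.** *Every signed graph with λ ≥ 3τ/2 + 3 packs.*

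These hypotheses exclude no minor: if Σ is a minimum signature, then adding even edges raises λ at will and leaves τ unchanged. Nevertheless, the thresholds are determined by the two obstructions in 1.1.

First replace each edge of odd-K₄ by m parallel edges, where m is odd. Then λ = 3m and τ = 2m. All degrees are odd, so a family of edge-disjoint circuits misses at least two of the 6m edges. Hence this signed graph does not pack, although λ = 3τ/2.

Next take odd-K₅ on a₁, a₂, b₁, b₂, b₃. Give a₁a₂ multiplicity 3m + 1, each bᵢbⱼ multiplicity 4m + 1, and each aᵢbⱼ multiplicity 5m + 1. There are 45m + 10 edges, every degree is 18m + 4, and the other cuts have sizes 26m + 6, 28m + 6 and 30m + 6. Thus λ = 18m + 4 and τ = 15m + 4. Setting every xₑ equal to 1/3 gives τ\* ≤ 5λ/6 < τ. So Theorem 1.3 holds with equality for these Eulerian graphs, and 6/5 cannot be lowered in Theorem 1.2.

Doubling every edge gives the following consequence of Theorem 1.2.

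**Corollary 1.5.** *With ε and c as in Theorem 1.2, if λ ≥ (6/5 + ε)τ + c, then (D) has a half-integral solution of value τ.*

The constant c comes from a compactness argument, and we give no explicit value for it. We do not know whether λ ≥ 6τ/5 already suffices in Theorem 1.2.

We prove Theorem 1.4 first, by the splitting-off method of Lovász [10, §6]. Theorem 1.3 then follows from a five-point criterion for metrics. The proof of Theorem 1.2 uses both arguments, together with a lattice lemma.

## 2. MULTICOMMODITY FLOWS

Call the edges in Σ *demand edges* and the others *supply edges*, and let k = |Σ|. A *flow* sends one unit between the ends of each demand edge along supply paths, with load at most one on each supply edge. The *cut-condition* requires every cut to contain at least as many supply edges as demand edges. Equivalently, Σ is a minimum signature.

Under the cut-condition, a solution of (D) of value k saturates Σ and uses only circuits with one demand edge. It is therefore a flow, and our results take the following form.

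**Theorem 2.1.** *Suppose that there are k demand edges and that the cut-condition holds. Let λ be the edge-connectivity of the graph of supply and demand edges together, and let ε and c be as in Theorem 1.2.*

(i) *If λ ≥ 6k/5, there is a fractional flow.*

(ii) *If λ ≥ (6/5 + ε)k + c, there is a half-integer flow, and an integer flow when G is Eulerian.*

(iii) *If λ ≥ 3k/2 + 3, there is an integer flow.*

The closest earlier result that we know concerns the supply graph alone.

**2.2** (Huck [7]). *In a (k + 2)-edge-connected graph, any k pairs of vertices can be joined by edge-disjoint paths.*

At least half of each cut consists of supply edges, so 2.2 gives an integer flow when λ ≥ 2k + 3. A min–max formula for odd closed trails through a fixed vertex (Churchley [3]; see McCarty [11, Section 2]) also leads to the coefficient 2. This coefficient is a natural barrier, because a cut in which supply equals demand has at most 2k edges. Theorem 2.1 applies in a range where such tight cuts occur.

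Connectivity is also known to give approximate min–max relations. Kawarabayashi and Kobayashi [9] proved an Erdős–Pósa theorem for edge-disjoint odd circuits in 4-edge-connected graphs. For vertex-disjoint odd circuits in highly connected graphs, see Thomassen [13] and Joos [8].

## 3. GRAPHS WITH ARBITRARY DEGREES

This section proves Theorem 1.4 and sets up notation used throughout.

The *double cover* G̃ has vertex set Ṽ = {v⁺, v⁻ : v ∈ V}. An even edge uv lifts to u⁺v⁺ and u⁻v⁻, and an odd edge lifts to u⁺v⁻ and u⁻v⁺. For a ∈ Ṽ, let −a be the other lift of the same vertex. Let ∂(X) count the edges of G̃ leaving X. Call X *consistent* if X ∩ −X = ∅, and put

κ = min{∂(X) : X is nonempty and consistent}.

This does not depend on the choice of signature. If a consistent set X projects onto V, then the edges leaving X are the lifts of a signature. If it projects onto a smaller set S, then ∂(X) ≥ |δ(S)|. Hence

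(1) κ ≥ min(λ, 2τ).

For S ⊆ V, let p(S) and q(S) count the supply edges and the demand edges in δ(S). Let t(S) count the ends of demand edges in S. Define

s(S) = p(S) − q(S) and h(S) = p(S) + t(S) = ∂(S⁺).

For all S, T ⊆ V we have

(2) h(S) + h(T) ≥ h(S ∩ T) + h(S ∪ T),

(3) h(S) + h(T) ≥ h(S − T) + h(T − S) + 2t(S ∩ T),

(4) h(S) + s(T) ≥ h(S ∩ T) + s(S ∪ T),

(5) ∂(S⁺ ∪ T⁻) = ∂(S⁻ ∪ T⁺) ≥ h(S) + s(T), if S ∩ T = ∅.

The first three follow from the usual inequalities for the cut function p; for (4) we also use q(T) ≤ q(S ∪ T) + t(S − T). Inequality (5) holds edge by edge.

The *corners* of three sets A₁, A₂, A₃ are Y₀ = A₁ ∩ A₂ ∩ A₃ and, for i = 1, 2, 3, the set Yᵢ of elements lying in Aᵢ only. The cut function f of any graph satisfies the standard inequality

(6) ∑ f(Aᵢ) ≥ ∑ f(Yⱼ) + 2m,

where m counts the edges from Y₀ to the complement of A₁ ∪ A₂ ∪ A₃.

Let ℓ be a positive even integer. Call (G, Σ) an *ℓ-instance* if s ≥ 0 and h(S) ≥ ℓ for every nonempty S. By (5), this says that Σ is a minimum signature and κ ≥ ℓ. Writing k = |Σ|, we then have ℓ ≤ h(V) = 2k. An *ℓ-instance away from v* has at least two vertices and satisfies the same conditions, except that h({v}) is unrestricted.

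We use two operations at v. The first moves an odd loop from v to another vertex. The second *splits off* two nonloop edges va and vb, not both demand edges: it replaces them by an edge ab, which is a demand edge if one of them was. Both operations preserve k and the parities of the degrees. If the result has k edge-disjoint odd circuits, then so does the original.

An operation is *admissible* if its result is again an ℓ-instance away from v. If admissible operations make v isolated, then deleting v leaves an ℓ-instance.

**Lemma 3.1.** *In an ℓ-instance away from v, any odd loop at v can be moved admissibly.*

*Proof.* Moving the loop to u leaves s unchanged. It lowers h(S) only when v ∈ S and u ∉ S, and then by two. Since t({v}) ≥ 2, inequality (3) shows that the sets S with v ∈ S ≠ {v} and h(S) ≤ ℓ + 1 form a chain. Choose u ≠ v in the smallest of them, or arbitrarily if there is none. ∎

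Now suppose that v has no loops and has positive even degree. For e ∈ δ(v), let rₑ be the other end of the lift of e at v⁺. A *blocker* is a subset of Ṽ of one of the following types:

(a) U⁺ ∪ (V − U)⁻, where v ∉ U and s(U) ≤ 1;

(b) S⁺, where v ∉ S ≠ ∅ and h(S) ≤ ℓ + 1;

(c) Ṽ − S⁺, where v ∈ S ≠ {v} and h(S) ≤ ℓ + 1.

No blocker contains v⁺. A set *covers* e if it contains rₑ. Thus a blocker of type (a) covers exactly the edges at v that lie in Σ △ δ(U). A *barrier* for e is a family of as few blockers as possible, each covering e, that together cover δ(v).

**Lemma 3.2.** *In an ℓ-instance away from v, with v as above:*

(i) *If no blocker covers both e and f, then e and f can be split off admissibly.*

(ii) *A blocker covers at most half of δ(v). So two blockers that cover a common edge do not cover δ(v).*

(iii) *If e is in no admissible pair, then e has a barrier. The barrier has at least three members, and each corner of any three of them contains some r_f.*

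*Proof.* The blocker V⁻ covers all demand edges at v, so in (i) the edges are not both demand edges. Splitting them off lowers s(U) or h(S) by two if the corresponding set in (a), (b) or (c) covers both edges, and otherwise leaves it unchanged. This proves (i).

If a blocker covers j edges, then s(U + v) − s(U), h(S + v) − h(S) or h(S − v) − h(S), according to its type, equals deg(v) − 2j. This even number is at least −1, which proves (ii).

Part (iii) follows from (i) and (ii), since each member of a barrier covers an edge that no other member covers. ∎

*Proof of Theorem 1.4.* The cases τ ≤ 1 are trivial. Adding an odd loop raises τ by one and does not affect whether the signed graph packs. Add one if τ = 2, so that a minimum signature has size k ≥ 3. Let ℓ be the least even integer with ℓ ≥ (3k + 3)/2. Then ℓ ≤ min(λ, 2k), and

(7) 4ℓ ≥ 6k + 6.

By (1), it suffices to show that every ℓ-instance with k demand edges packs. Choose a counterexample with |V| minimum and, subject to that, with |E| minimum. Clearly |V| ≥ 2.

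**3.3.** *Every vertex has odd degree.*

*Proof.* Suppose that v has even degree, and perform admissible operations at v for as long as possible. By minimality v does not become isolated, and by Lemma 3.1 it ends with no loops. So some edge e at v has a barrier. Let A₁, A₂, A₃ be members of it, with corners Y₀, …, Y₃. Each ∂(Aᵢ) has the form 2k + 2s(U) or h(S), so it is at most 2k + 2.

We claim that ∂(Yⱼ) ≥ ℓ for each j. Every corner contains a lift of a vertex other than v. If some Aᵢ has type (a), then each corner lies in Aᵢ or in −Aᵢ. It is thus consistent, and (5) gives the claim. Otherwise each corner has the form S⁺ or Ṽ − S⁺. In either case S⁺ contains a corner, so h(S) ≥ ℓ, and the claim holds again.

The lift of e at v⁺ joins Y₀ to a vertex outside all three blockers. Hence (6) gives 6k + 6 ≥ 4ℓ + 2, contrary to (7). ∎

Call a nonempty set T *critical* if h(T) = ℓ or s(T) = 0. The set V is critical; let T be a minimal critical set. By 3.3, both h and s are odd on singletons, so |T| ≥ 2. Also h(T) ≤ 2k, because s(T) = 0 implies h(T) = q(T) + t(T). Therefore T contains both ends of some supply edge f, since otherwise h(T) = ∑(h({u}) : u ∈ T) ≥ 2ℓ > 2k.

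By minimality, deleting f does not leave an ℓ-instance. So f ∈ δ(U) for some critical set U. The sets T ∩ U and T − U are nonempty proper subsets of T, so neither is critical. If h(T) = ℓ or h(U) = ℓ, then (2) or (4) makes T ∩ U critical. Hence s(T) = s(U) = 0.

Now U and V − U are both critical, so neither is contained in T. Thus T and U divide V into four nonempty parts. Summing h over these parts gives

4ℓ ≤ 2p(T) + 2p(U) + 2k = 2q(T) + 2q(U) + 2k ≤ 6k,

contrary to (7). ∎

## 4. FRACTIONAL PACKINGS

To prove Theorem 1.3 we regard solutions of (P) as metrics on the double cover.

Let M be a finite set with a fixed-point-free involution a ↦ −a. The pairs ±a are its *points*. An *antipodal metric* on M is a metric d, with zero distances allowed, such that

d(a, b) + d(b, −a) = 1 for all a and b.

Then d(a, −a) = 1 and d(−a, −b) = d(a, b). The antipodal metrics form a polytope, defined by linear equations and the triangle inequalities; it is a copy of the metric polytope [4]. We call d *proper* if distinct elements have positive distance. Identifying elements at distance zero gives the *proper quotient* of d.

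A *geodesic* is a sequence whose consecutive distances sum to the distance between its ends. We say that b is *between* a and c if a, b, c is a geodesic. This is equivalent to d(a, b) + d(b, c) + d(c, −a) = 1, so

(8) b is between a and c if and only if c is between b and −a.

A set of points is *collinear* if some geodesic from an element a to −a meets all of them. Such a geodesic, followed by its negative, forms a circle of length two on which d is the length of the shorter arc.

A *halfspace* is a set H that has one element from each point and contains every element lying between two of its elements. Its complement −H is also a halfspace. Let δ_H(a, b) be 1 if H contains exactly one of a and b, and 0 otherwise.

Part (i) of the next lemma follows the pattern of the separation theorem for convexities satisfying the Pasch axiom; see Chepoi [2].

**Lemma 4.1.** *Let d be a proper antipodal metric on M in which every five points include four that are collinear.*

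(i) *Every halfspace of a union of points extends to a halfspace of M. In particular, M has a halfspace.*

(ii) *Every antipodal metric that satisfies all the betweenness relations of d is a convex combination of metrics δ_H, where H ranges over the halfspaces of (M, d).*

*Proof.* For (i), it suffices to extend a halfspace H by one point ±v. Suppose that H + v is not a halfspace. Then either −v is between two elements of H, or some b ∈ −H is between v and some c ∈ H. In the latter case (8) shows that −v is between −b and c, which are again two elements of H. So if neither extension works, then v is between some a, b ∈ H and −v is between some a′, b′ ∈ H.

The points of v, a, b are collinear. Using this if {a, b} meets {a′, b′}, and the hypothesis otherwise, we may assume by symmetry that one of the following cases holds.

*Case 1. The points of v, a, b, a′ are collinear.*

On their circle, v lies on the short arc from a to b, and −a′ does not. So one of a and b, say b, is between v and −a′. Since v is between −b′ and −a′, the sequence −b′, v, b, −a′ is a geodesic. Thus b ∈ H lies between two elements of −H, a contradiction.

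*Case 2. The points of a, b, a′, b′ are collinear.*

Along each half of their circle, membership in H changes exactly once. Hence a, b, a′, b′ span an arc of some length L < 1. Name them so that a precedes b and a′ precedes b′ on this arc. Then

d(a, b) + d(a′, b′) + d(a, a′) + d(b, b′) = 2L < 2.

The left side is the total length of the two sequences v, a, a′, −v and v, b, b′, −v. Each has length at least one, a contradiction. This proves (i).

The metrics in (ii) form a face of the polytope; let d′ be a vertex of this face. Geodesics of d are geodesics of d′, so the proper quotient of d′ has a halfspace by (i). Its preimage H is a halfspace of (M, d). Every triangle inequality that is tight for d′ is tight for δ_H. As d′ is a vertex, d′ = δ_H. ∎

Call a proper antipodal metric *crowded* if there is a probability distribution on its collinear sets under which every point appears with probability greater than 3/5. This property is inherited by unions of points. It implies the hypothesis of Lemma 4.1, since on average more than three of any five points appear.

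An antipodal metric on Ṽ gives each edge of G a *length*, namely the distance between the ends of either lift. These lengths are feasible for (P). We call the metric *optimal* if they are optimal.

An optimal metric always exists. To see this, take an optimal solution of (P). Add edges of both parities between every two vertices, and an odd loop at every vertex, all of length one. Decrease lengths, keeping feasibility, until each edge of positive length lies on an odd circuit of length one. Let d be distance in the enlarged double cover, so that d(a, −a) = 1. If a and b are lifts of distinct vertices, then one of the edges ab and b(−a) has positive length. An odd circuit of length one through that edge lifts to a path between a and −a through b. So d is antipodal, and it is optimal because no length has increased.

**Lemma 4.2.** *Suppose that τ\* < 5κ/6. Let d be an optimal metric, with proper quotient M. Then:*

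(i) *M is crowded.*

(ii) *Any a, b ∈ Ṽ are joined in G̃ by a path of length d(a, b).*

(iii) *For each halfspace H of M, the edges whose lifts leave H form a signature of size τ\*.*

*Proof.* Let y be optimal for (D). By complementary slackness, edges of positive length are saturated, and each C with y_C > 0 has length one. The preimage C̃ of such a circuit is a circuit of length two, on which d is the length of the shorter arc.

Let X be the vertex set of a component of the spanning subgraph of G̃ formed by the edges of length zero. Then X is consistent, and every edge leaving X is saturated. If C̃ meets X, it does so in a single path, and so exactly two of its edges leave X. Therefore

∑(y_C : C̃ meets X) = ∂(X)/2 ≥ κ/2 > 3τ\*/5.

In particular τ\* > 0, and the distribution y/τ\* proves (i). It also follows that any two such components meet a common C̃, which proves (ii).

The signature in (iii) consists of saturated edges. Each C with y_C > 0 meets it exactly once, since C lifts to a geodesic from some a to −a. Its size is therefore ∑ y_C = τ\*. ∎

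By (1), the following statement implies Theorem 1.3.

**Theorem 4.3.** *Every signed graph satisfies τ\* ≥ min(τ, 5κ/6).*

*Proof.* If τ\* < 5κ/6, then Lemmas 4.1 and 4.2 give a signature of size τ\*. ∎

## 5. EULERIAN GRAPHS

We first prove Theorem 1.2 for a bounded number of vertices, and then reduce to that case by splitting off. The first step needs a lemma about lattices.

Let M carry a proper antipodal metric d. An *edge* [a, b] of M is an unordered pair of distinct elements, with [a, b] and [−a, −b] identified. The edges [a, −a] are *loops*. A *relation* is a formal sum [a, b] + [b, c] − [a, c], where b is between a and c and differs from both. Functions on edges extend linearly to formal sums. The *degree* of a point in a formal sum is the sum of the coefficients of the nonloop edges at that point.

**Lemma 5.1.** *Let M be crowded. Let z be an integer combination of edges in which all degrees are even, and suppose that δ_H(z) is the same for all halfspaces H. Then z is an integer combination of relations and loops.*

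*Proof.* We use induction on the number of points, the case of one point being trivial. Fix a point ±v. Let Γ be the graph on M − {v, −v} in which a and c are adjacent when v is between them. Note that a is always adjacent to −a. Let β(a) be the coefficient of [v, a] in z.

**5.1.1.** *The two sides of a bipartite component of Γ have the same β-sum.*

Let θ be 1 on one side, −1 on the other, and 0 elsewhere, so that θ(−a) = −θ(a). Put ψ[v, a] = θ(a), and let ψ vanish on all other edges.

For every real η, the function d + ηψ satisfies the antipodal identity. It also satisfies every betweenness relation of d. Indeed, by (8), a relation among three points that include ±v can be rewritten with v in the middle, and θ sums to zero on each edge of Γ. Hence d + ηψ is an antipodal metric for small η. By Lemma 4.1(ii), it takes the same value on z as d does. So ψ(z) = 0, which proves 5.1.1.

**5.1.2.** *At most one component of Γ is not bipartite.*

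Call two points *linked* if together with ±v they are collinear. Adjacent elements of Γ belong to equal or linked points. A set of points that is collinear together with ±v spans a connected bipartite subgraph of Γ, whose sides are the two half-circles between v and −v.

Consequently, a 2-colouring of Γ amounts to a binary choice at each point, subject to one parity constraint for each linked pair. Let Z be a minimal set of points spanning a nonbipartite subgraph. The links in Z then form a chordless cycle, so |Z| ≥ 3. A collinear set containing ±v meets Z in pairwise linked points and does not contain Z. So it contains at most two points of Z.

Suppose that two components each contain such a set. Draw a collinear set from the given distribution, and let ρ > 3/5 be the probability that it contains ±v. When it does, it meets at most one component of Γ. So for one of the two sets Z, the probability of containing ±v and meeting Z is at most ρ/2. The expected proportion of Z that is drawn is then at most

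(1 − ρ) + (ρ/2)(2/3) = 1 − 2ρ/3 < 3/5.

This contradicts the choice of distribution, and proves 5.1.2.

The degree of ±v is even. So by 5.1.1 and 5.1.2, the nonbipartite component, if there is one, has even β-sum. The incidence vectors of the edges of a connected graph generate all integer vectors with equal sums on the two sides if the graph is bipartite, and all integer vectors with even sum otherwise. Thus β is an integer combination of edges of Γ.

Subtract from z the corresponding combination of relations [a, v] + [v, c] − [a, c], and remove the loop at ±v. The result z′ has no edges at ±v and has even degrees. Each δ_H is zero on relations and one on loops, and each halfspace of M − {v, −v} extends to M by Lemma 4.1. So the induction hypothesis applies to z′. ∎

Call a circuit of a signed graph *good* if it meets every minimum signature at most once. A good odd circuit meets each minimum signature exactly once, and a good even circuit meets none. Call an edge *free* if it lies in no minimum signature. We identify edge sets with their incidence vectors.

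**Lemma 5.2.** *If (G, Σ) is Eulerian and 6τ < 5κ, then E is an integer combination of good circuits and of vectors 2e, where e is free.*

*Proof.* Let d be the average of δ_X over the consistent sets X that project onto V and have ∂(X) = 2τ. By Theorem 4.3 we have τ\* = τ. So d is optimal and Lemma 4.2 applies; let M be the proper quotient. The free edges are those of length zero. Circuits of length zero, and odd circuits of length one, are good.

Let Λ be the lattice generated by the vectors in the statement, and let φ be the quotient map from ℤ^E to ℤ^E/Λ. We must show that φ(E) = 0.

We have 2φ(e) = 0 for each free edge e, and φ vanishes on circuits of free edges. So there is a map π from V to ℤ^E/Λ, with 2π = 0, such that φ(uv) = π(u) + π(v) for each free edge uv. Put φ′(uv) = φ(uv) − π(u) − π(v) for every edge uv. Then φ′ vanishes on free edges, and it agrees with φ on every edge set with even degrees.

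The edges of a closed odd walk of length one consist of a good odd circuit and some free edges. So φ′ sums to zero along such a walk.

For a, b ∈ Ṽ, let φ′[a, b] be the sum of φ′ along a walk in G̃ from a to b of length d(a, b). Such a walk exists by Lemma 4.2(ii). The choice of walk is immaterial, because appending a fixed shortest path from b to −a gives a lift of a closed odd walk of length one. Thus φ′ is defined on the edges of M, and it vanishes on loops and relations.

Let z be the sum of the images in M of the edges of G of positive length. Its degrees are sizes of cuts of G, so they are even. By Lemma 4.2(iii), δ_H(z) = τ for every halfspace H. Now Lemma 5.1 gives φ(E) = φ′(E) = φ′(z) = 0. ∎

**Lemma 5.3.** *For each n there is a constant cₙ ≥ 0 such that every Eulerian signed graph with at most n vertices and κ ≥ 6τ/5 + cₙ packs.*

*Proof.* Otherwise there is a sequence of Eulerian signed graphs on a fixed vertex set, none of which packs, along which 5κ − 6τ tends to infinity. Let K be the signed graph on this vertex set with an edge of each parity between every two vertices and an odd loop at every vertex. Regard the terms of the sequence as capacity vectors wᵢ on K. The *slack* of a signature B of K is wᵢ(B) − τ(wᵢ). It is even, because wᵢ is Eulerian.

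Passing to a subsequence, we may assume that each capacity and each slack either is constant or tends to infinity. Call a sequence with all these properties *bad*. Call an edge *light* if its capacity is constant, and a signature *near* if its slack is constant. Choose a bad sequence such that:

(i) the total slack of the near signatures is minimum;

(ii) subject to (i), the total capacity of the light edges is minimum.

We discard initial terms whenever convenient. A circuit of the i-th graph is represented either by a circuit of K or, if it consists of two parallel edges of equal parity, by a vector 2e. For large i, the set 𝒢 of vectors representing good circuits does not depend on i. Each modification below changes κ and the sizes of signatures by amounts that are bounded independently of i.

**5.3.1.** *A good circuit meets each near signature at most once.*

Suppose otherwise. Let P be a shortest trail along the circuit that has two edges in some near signature. Then P meets every near signature at most twice, and every minimum signature at most once. In each term of the sequence, replace P by one edge with the same ends and the same parity.

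This lowers the size of a signature B by 2⌊|P ∩ B|/2⌋. Since slacks are even, τ is unchanged for large i. The new graphs are Eulerian and do not pack, and some near signature has lost slack. This contradicts (i), and proves 5.3.1.

**5.3.2.** *No good circuit has a light edge.*

By 5.3.1, deleting a good circuit lowers the sizes of all near signatures by one if the circuit is odd, and by zero if it is even. For large i it lowers τ by the same amount. So the new graphs do not pack, and they form a bad sequence in which the near signatures have the same slacks. Now (ii) proves 5.3.2.

Apply Lemma 5.2 to wᵢ, with i large. A free edge of capacity one would be light, and so would lie in no good circuit; Lemma 5.2 would then make its capacity even. So every free edge e of positive capacity has capacity at least two, and 2e ∈ 𝒢. Hence wᵢ belongs to the lattice generated by 𝒢.

We finish with the standard argument that lattice points deep in a cone are nonnegative integer combinations of its generators. Only finitely many vectors of the lattice have the form ∑(f_C C : C ∈ 𝒢) with 0 ≤ f_C < 1. Choose N so that each of them is an integer combination of 𝒢 with all coefficients at least −N. Put

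wᵢ′ = wᵢ − N ∑(C : C ∈ 𝒢).

For large i this vector is nonnegative by 5.3.2, and it has the same minimum signatures as wᵢ by 5.3.1. By Theorem 4.3 it has a fractional packing of value τ(wᵢ′). By complementary slackness, this packing uses only good circuits and leaves spare capacity only on free edges. Thus wᵢ′ = ∑(y_C C : C ∈ 𝒢) for some y ≥ 0, and

wᵢ = ∑ (N + ⌊y_C⌋) C + ∑ (y_C − ⌊y_C⌋) C.

The second sum is in the lattice. By the choice of N, the vector wᵢ is a nonnegative integer combination of good circuits. Evaluating on a minimum signature shows that exactly τ(wᵢ) of these circuits are odd. So wᵢ packs, a contradiction. ∎

*Proof of Theorem 1.2.* Fix an integer n ≥ max(6, 4/ε). For k ≥ 1, let ℓ(k) be the least even integer with

ℓ(k) ≥ (6/5 + 4/n)k + cₙ.

Choose k₀ ≥ 1 so that ℓ(k) ≤ 2k for all k ≥ k₀, and put c = 2k₀ + cₙ + 2.

Given a signed graph satisfying the hypothesis, add odd loops until its minimum signatures have size k = max(τ, k₀). Write ℓ = ℓ(k). Then ℓ ≤ min(λ, 2k). So by (1) it suffices to show that every Eulerian ℓ-instance with k demand edges packs.

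We use induction on |V|. If |V| ≤ n, then Lemma 5.3 applies. Otherwise choose v with t({v}) ≤ 2k/n. It is enough to make v isolated by admissible operations. We first move its loops, using Lemma 3.1, then split off its demand edges, and finally split off its remaining supply edges. All values of s and h are even, so blockers have s(U) = 0 or h(S) = ℓ.

**5.4.** *As long as a demand edge e remains at v, it is in an admissible pair.*

*Proof.* Only blockers of types (a) and (c) cover e. Since t({v}) ≥ 1, inequality (3) shows that the sets S defining blockers of type (c) form a chain.

Suppose first that this chain is empty. Each operation so far has lowered h({v}) by two and t({v}) by at least one. So h({v}) ≥ ℓ − 4k/n ≥ 6k/5, and (5) gives κ ≥ 6k/5 in the current graph. By Theorem 4.3 there is a fractional packing of value k. Some circuit C of this packing contains e; let f be the other edge of C at v. As C meets each minimum signature once, no blocker of type (a) covers both e and f. So this pair is admissible.

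Otherwise let S be the smallest set in the chain. By Lemma 3.2(ii), some edge f = vb is not covered by Ṽ − S⁺. Then f is a supply edge with b ∈ S, and no blocker of type (c) covers it. Suppose that a blocker of type (a), given by U, covers both e and f. Then b ∈ U. Applying (4) to S and V − U gives h(S − U) ≤ ℓ, so S − U = {v} by the choice of S. But then this blocker and Ṽ − S⁺ together cover δ(v), contrary to Lemma 3.2(ii). So the pair e, f is admissible. ∎

**5.5.** *Once all edges at v are supply edges, each of them is in an admissible pair.*

*Proof.* Suppose that e has a barrier. Every r_f now lies in V⁺, so the edges covered by a blocker A are determined by its *trace* {x ∈ V : x⁺ ∈ A}. According to the type of A, the trace is U, S or V − S.

Let X₁ and X₂ be the traces of two members of the barrier, and put W = V − (X₁ ∪ X₂). Then X₁ ∩ X₂ contains an end of e. By Lemma 3.2(ii), W contains both v and a neighbour of v. According to the types of the two members, we obtain the following.

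| Types | Inequality | Applied to | Conclusion |
|---|---|---|---|
| (b), (a) | (4) | X₁, X₂ | s(X₁ ∪ X₂) = 0 |
| (b), (b) | (2) | X₁, X₂ | h(X₁ ∪ X₂) = ℓ |
| (c), (a) | (4) | V − X₁, V − X₂ | h(W) = ℓ |
| (c), (b) | (3) | V − X₁, X₂ | h(W) = ℓ |
| (c), (c) | (2) | V − X₁, V − X₂ | h(W) = ℓ |

In each case X₁ ∪ X₂ is the trace of a blocker, contrary to the minimality of the barrier. So all members have type (a).

Let U₁, U₂, U₃ be the traces of three members. Their corners Y₀, …, Y₃ are nonempty subsets of V − v; let Y be the union of the corners. Applying (6) to p, we get

4ℓ ≤ ∑ h(Yⱼ) ≤ ∑ p(Uᵢ) + t(Y) = ∑ q(Uᵢ) + t(Y).

The set Y consists of the vertices lying in an odd number of the Uᵢ. So a demand edge that lies in all three cuts has exactly one end in Y. Every demand edge therefore contributes at most four to the right side. This gives ℓ ≤ k, a contradiction. ∎

Thus v can be made isolated. Deleting it leaves a smaller Eulerian ℓ-instance with k demand edges, which packs by induction. Hence so does the original. ∎

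## REFERENCES

1. A. Abdi and B. Guenin, Packing odd T-joins with at most two terminals, arXiv:1410.7423.
2. V. Chepoi, Separation of two convex sets in convexity structures, *J. Geom.* **50** (1994), 30–51.
3. R. Churchley, "Odd Disjoint Trails and Totally Odd Graph Immersions," Ph.D. thesis, Simon Fraser University, 2017.
4. M. Deza and M. Laurent, "Geometry of Cuts and Metrics," Springer, 1997.
5. J. F. Geelen and B. Guenin, Packing odd circuits in Eulerian graphs, *J. Combin. Theory Ser. B* **86** (2002), 280–295.
6. B. Guenin, A characterization of weakly bipartite graphs, *J. Combin. Theory Ser. B* **83** (2001), 112–168.
7. A. Huck, A sufficient condition for graphs to be weakly k-linked, *Graphs Combin.* **7** (1991), 323–351.
8. F. Joos, Parity linkage and the Erdős–Pósa property of odd cycles through prescribed vertices in highly connected graphs, arXiv:1411.6554.
9. K. Kawarabayashi and Y. Kobayashi, Edge-disjoint odd cycles in 4-edge-connected graphs, *in* "Proceedings of STACS 2012," pp. 206–217.
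10. L. Lovász, "Combinatorial Problems and Exercises," North-Holland, 1979.
11. R. McCarty, Decomposing a signed graph into rooted circuits, arXiv:2308.01456.
12. P. D. Seymour, The matroids with the max-flow min-cut property, *J. Combin. Theory Ser. B* **23** (1977), 189–222.
13. C. Thomassen, The Erdős–Pósa property for odd cycles in graphs of large connectivity, *Combinatorica* **21** (2001), 321–333.
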